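\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\muS}{\mu_{\mathrm{S}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Minimal Residual Rank of Matrix Equation $X=Af(X)B+C$}
\author{Claude}
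\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $f(X)=X^{\TT}$, $\overline{X}$ or $X^{\HH}$, the complex matrix equation $X=Af(X)B+C$ is known to be solvable exactly when the standard Stein equation obtained by substituting it into itself is solvable. This paper compares the two equations when they are not solvable, in terms of the least possible rank of the residual. The coefficients are arbitrary complex matrices of compatible sizes. For $f(X)=X^{\TT}$ and $f(X)=\overline{X}$, it is proven that the least rank for the original equation is exactly one half, rounded up, of the least rank for the Stein equation. For $f(X)=X^{\HH}$, every value between one half and the whole occurs. An exact formula is given for this case, in which the correction comes from the inertia of block Hankel matrices attached to the unimodular eigenvalues of $AB^{\HH}$. Finally, for real coefficients, the least rank of $X-AX^{\TT}B-C$ over real $X$ is shown to equal the least rank of $X-AX^{\HH}B-C$ over complex $X$.
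\end{abstract}

\section{Introduction}

Stein and Sylvester equations are basic tools of linear system theory, and their variants involving a transpose or a conjugate of the unknown have a large literature. Zhou, Lam and Duan \cite{zld} treated three such variants together, in the form
\begin{equation}\label{eq:main}
X=Af(X)B+C,\qquad X,C\in\bC^{m\times n},
\end{equation}
where $f(X)=X^{\TT}$, $\overline{X}$ or $X^{\HH}$. The conjugate case had been studied earlier in \cite{jw}. Substituting (\ref{eq:main}) into itself gives the auxiliary Stein equation
\begin{equation}\label{eq:aux}
W=\cA W\cB+\cC,\qquad \cC=C+Af(C)B,
\end{equation}
where $(\cA,\cB)$ is $(AB^{\TT},A^{\TT}B)$, $(A\overline{A},\overline{B}B)$ or $(AB^{\HH},A^{\HH}B)$, respectively. It is shown in \cite{zld} that (\ref{eq:main}) and (\ref{eq:aux}) are solvable simultaneously, and that solutions are recovered by
\begin{equation}\label{eq:rec}
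X=\tfrac12\left(W+Af(W)B+C\right).
\end{equation}
This reduction was extended to periodic operators $f$ in \cite{chiang2}. Criteria for unique solvability are given in \cite{chiang1} and \cite{dipr}, and solvability criteria of Roth's type in \cite{fks}.

When an equation has no solution, one can ask how many rank-one corrections of its constant term are needed to produce one. This number is the least rank of the residual. For the expression $AX-XB-C$ the question appears in \cite[Chapter 29]{tian}. Lin and Wimmer \cite{lw} conjectured an answer extending Roth's similarity theorem \cite{roth}. Their conjecture was proven under spectral assumptions in \cite{fw} and recently disproved in general in \cite{szz}.

In this paper, we ask whether the reduction of \cite{zld} retains this finer information. Define
\[
\mu_f=\min_X\rank\left(X-Af(X)B-C\right),\qquad
\muS=\min_W\rank\left(W-\cA W\cB-\cC\right).
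\]
If $X$ has residual $D$ in (\ref{eq:main}), then it has residual $D+Af(D)B$ in (\ref{eq:aux}). If $W$ has residual $D$ in (\ref{eq:aux}), then the matrix (\ref{eq:rec}) has residual $D/2$ in (\ref{eq:main}). Hence
\begin{equation}\label{eq:bounds}
\lceil \muS/2\rceil\le\mu_f\le\muS .
\end{equation}
The solvability theorem of \cite{zld} is the case $\muS=0$. The recovery formula (\ref{eq:rec}) never does better than the upper bound. We prove that the lower bound is the true value, for all $A$, $B$ and $C$, when $f(X)=X^{\TT}$ (Theorem \ref{th:T}) and when $f(X)=\overline{X}$ (Theorem \ref{th:C}). For $f(X)=X^{\HH}$ there is a further obstruction, which we determine exactly (Theorem \ref{th:H}). The same formula governs the transposed equation over the real numbers (Theorem \ref{th:R}).

We know of no earlier determination of $\mu_f$ beyond special cases. The closest result concerns $A=B=I$ and $f(X)=X^{\HH}$. There $\mu_f$ is the least $k$ such that $C+C^{\HH}=UV^{\HH}+VU^{\HH}$ with $U,V$ having $k$ columns. This is the Hermitian rank of Gregory, Watts and Shader \cite{gws}, and it equals the larger of the two inertia indices. The difficulty in general is that $\cA$ and $\cB$ may have Jordan blocks of different sizes, and it is not evident that a residual of least rank can be chosen compatibly with $f$. We handle this by a criterion for the existence of isotropic submodules over a power series ring. The ingredients taken from the theory of Hermitian forms are classical: Jordan splittings \cite{jac}, Witt's theorems \cite{sch}, Hensel lifting and Eichler transformations.

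Section \ref{s:pre} reduces the problem to one eigenvalue at a time. Section \ref{s:basic} contains two basic results on power series matrices. Sections \ref{s:T}, \ref{s:C} and \ref{s:H} apply them to the three choices of $f$, and Section \ref{s:end} concludes the paper.

\section{Notations and Preliminaries}\label{s:pre}

\subsection{Notations}

We put $L(X)=Af(X)B$. This map is real-linear, it does not increase rank, and $L^2(X)=\cA X\cB$. For a Hermitian matrix $K$ with $i_+$ positive and $i_-$ negative eigenvalues, we write
\[
\sigma(K)=i_+-i_-,\qquad h(K)=\max\{i_+,i_-\}=\tfrac12\left(\rank K+|\sigma(K)|\right).
\]
For a complex number $\lambda\ne0$, we let $\lambda'$ denote $1/\lambda$, $\overline{\lambda}$ or $1/\overline{\lambda}$ according as $f(X)=X^{\TT}$, $\overline{X}$ or $X^{\HH}$.

\subsection{Reduction to a Single Eigenvalue}

Consider the quotient space
\[
\cV=\bC^{m\times n}\big/\left\{W-\cA W\cB: W\in\bC^{m\times n}\right\},
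\]
on which $L$ induces an involution. Write $[X]$ for the class of $X$, and let $\rk\delta$ be the least rank of a matrix in the class $\delta$. Put $\tau=[\cC]$, so that $L\tau=\tau$. The number $\mu_f$ is the least rank of a matrix $D$ such that (\ref{eq:main}) is solvable with $C-D$ in place of $C$. By the solvability theorem of \cite{zld}, we therefore have
\begin{equation}\label{eq:classes}
\muS=\rk\tau,\qquad \mu_f=\min\{\rk\delta:\ \delta\in\cV,\ \delta+L\delta=\tau\}.
\end{equation}

We use the standard description of $\cV$ by tensor products. For $\lambda\ne0$, let $M_\lambda\subset\bC^m$ be the root space of $\cA$ at $\lambda$, and let $N_\lambda\subset\bC^{1\times n}$ be the left root space of $\cB$ at $1/\lambda$. Both are modules over $R=\bC[[t-\lambda]]$, with $t$ acting as $\cA$ on $M_\lambda$ and as $\cB^{-1}$ on $N_\lambda$. On the product of two root spaces with eigenvalues $\alpha$ and $\beta$, the map $I-L^2$ is invertible unless $\alpha\beta=1$. Consequently
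\[
\cV=\bigoplus_{\lambda\ne0}\cV_\lambda,\qquad \cV_\lambda=M_\lambda\otimes_R N_\lambda .
\]
For a column $u$ and a row $v$ with spectral components $u_\lambda$ and $v_\lambda$, the class $[uv]$ has components $u_\lambda\otimes v_\lambda$. These components can be prescribed independently, so
\begin{equation}\label{eq:max}
\rk\delta=\max_\lambda\rk\delta_\lambda ,
\end{equation}
and $\rk\delta_\lambda$ is the least number of simple tensors with sum $\delta_\lambda$. Since $M_\lambda=R^m/(tI-\cA)R^m$ and $N_\lambda=R^{1\times n}/R^{1\times n}(I-t\cB)$, we also have
\begin{equation}\label{eq:pres}
\cV_\lambda=R^{m\times n}\big/\left((tI-\cA)R^{m\times n}+R^{m\times n}(I-t\cB)\right).
\end{equation}
In this description $[X]_\lambda$ is the class of the constant matrix $X$. An element has $\rk\le k$ exactly when it is represented by a product $UV$ with $U\in R^{m\times k}$ and $V\in R^{k\times n}$.

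The involution $L$ maps $\cV_\lambda$ onto $\cV_{\lambda'}$. Indeed, for $\star\in\{\TT,\HH\}$ we have $L(uv)=(Av^\star)(u^\star B)$, where $\cA Av^\star=A(v\cB)^\star$ and $u^\star B\cB=(\cA u)^\star B$. In the conjugate case $L(uv)=(A\overline u)(\overline vB)$, where $\cA A\overline u=A\overline{\cA u}$ and $\overline vB\cB=\overline{v\cB}B$.

Put $r_\lambda=\rk\tau_\lambda$. When $\lambda=\lambda'$, put
\[
h_\lambda=\min\{\rk\delta:\ \delta\in\cV_\lambda,\ \delta+L\delta=\tau_\lambda\}.
\]

\begin{lemma}\label{l:local}
We have $\muS=\max_\lambda r_\lambda$ and
\[
\mu_f=\max\Big\{\lceil\muS/2\rceil,\ \max_{\lambda=\lambda'}h_\lambda\Big\}.
\]
\end{lemma}

\begin{proof}
The first formula, and the inequality $\ge$ in the second, follow from (\ref{eq:bounds}), (\ref{eq:classes}) and (\ref{eq:max}). For the converse we construct $\delta$. If $\lambda=\lambda'$, take $\delta_\lambda$ attaining $h_\lambda$. For each pair $\{\lambda,\lambda'\}$ with $\lambda\ne\lambda'$, write $\tau_\lambda=\delta_1+\delta_2$ with $\rk\delta_i\le\lceil r_\lambda/2\rceil$, and take $\delta_\lambda=\delta_1$ and $\delta_{\lambda'}=L\delta_2$. Since $\tau_{\lambda'}=L\tau_\lambda$, we obtain $\delta+L\delta=\tau$. Now apply (\ref{eq:max}).
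\end{proof}

\section{Two Basic Results on Power Series Matrices}\label{s:basic}

In this section $\bD$ is $\bR$, $\bC$ or the quaternions, and $R=\bD[[s]]$ with $s$ central. Columns form right modules and rows form left modules. Let $\cT\in R^{\ell\times\ell}$ be nonsingular, that is, invertible over $\bD((s))$. Elementary operations bring $\cT$ to its Smith form $\diag(s^{e_1},\ldots,s^{e_\ell})$.

Let $\pi$ be an $R$-linear map of $R^\ell$ onto a $\bD$-vector space $Z$ on which $s$ acts as zero. For $j\ge0$, define
\[
\nu_j=\#\{i:e_i<j\},\qquad Z_j=\pi\{z:\cT z\equiv0 \bmod s^j\},\qquad d_j=\dim Z/Z_j .
\]
A similar map $\pi'$ of $R^{1\times\ell}$ onto a space $Z'$ gives $Z'_j$ and $d'_j$, by means of the congruence $z'\cT\equiv0$.

In the proofs we use coordinates in which
\begin{equation}\label{eq:split}
\cT=\diag(\Delta_0,\,s\Delta_1,\,s^2\Delta_2,\ldots),
\end{equation}
where each $\Delta_i$ is invertible over $R$ or empty. Let $R^\ell=\bigoplus\Lambda_i$ be the corresponding decomposition. The symbols $\Lambda_{<j}$, $\Lambda_{\le j}$, $\Lambda_{\ge j}$, $\cT_{<j}$ and $\cT_{\le j}$ denote the indicated partial sums, and primes refer to rows. Then $Z_j=\pi(\Lambda_{\ge j})$, so the spaces $Z_j$ decrease from $Z_0=Z$ to $0$. The matrix $s^j\cT_{\le j}^{-1}$ has entries in $R$.

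\subsection{Representation by a Product}

\begin{lemma}\label{l:pair}
There exist submodules $G\subset R^\ell$ and $G'\subset R^{1\times\ell}$ with $G'\cT G=0$, $\pi(G)=Z$ and $\pi'(G')=Z'$ if and only if $d_j+d'_j\le\nu_j$ for all $j\ge1$.
\end{lemma}

\begin{proof}
\textit{Necessity.} Choose $d_j$ elements of $G$ whose images form a basis of $Z/Z_j$. Their components in $\Lambda_{<j}$ are independent modulo $s$, so they extend to a basis of $\Lambda_{<j}$. Do the same for $G'$. In these bases $\cT_{<j}$ has a $d'_j\times d_j$ block divisible by $s^j$. Replace this block by zero. As $s^{j-1}\cT_{<j}^{-1}$ has entries in $R$, this multiplies $\cT_{<j}$ by a matrix congruent to $I$ modulo $s$. The result is a nonsingular matrix of order $\nu_j$ with a zero block of size $d'_j\times d_j$. Hence $d_j+d'_j\le\nu_j$.

\textit{Sufficiency.} We show by induction on $j$ that there are $G\subset\Lambda_{<j}$ and $G'\subset\Lambda'_{<j}$ with
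\begin{equation}\label{eq:ind}
G'\cT G=0,\qquad \pi(G)+Z_j=Z,\qquad \pi'(G')+Z'_j=Z'.
\end{equation}
This is trivial for $j=0$, and for large $j$ it is the assertion.

Assume the claim for $j$. Let $\pi_1$ and $\pi_1'$ denote $\pi$ and $\pi'$ modulo $Z_{j+1}$ and $Z'_{j+1}$. Among the pairs $G\subset\Lambda_{\le j}$, $G'\subset\Lambda'_{\le j}$ satisfying (\ref{eq:ind}), choose one that maximizes $\dim\pi_1(G)+\dim\pi_1'(G')$. After shrinking the modules, we may assume that they have bases $g_1,\ldots,g_a$ and $g_1',\ldots,g_b'$ with independent images under $\pi_1$ and $\pi_1'$. We must show that $a=d_{j+1}$ and $b=d'_{j+1}$.

By symmetry, suppose that $a<d_{j+1}$. Then $a+b<\nu_{j+1}$. The module $\{z\in\Lambda_{\le j}:G'\cT z=0\}$ is a direct summand of rank $\nu_{j+1}-b>a$. It therefore contains an $x$ such that $g_1,\ldots,g_a,x$ are independent modulo $s$. By maximality $\pi_1(x)\in\pi_1(G)$, and after subtracting an element of $G$ we have $\pi_1(x)=0$. Choose a row $\phi\in\Lambda'_{\le j}$ with $\phi G=0$ and $\phi x=1$, and put $u=s^j\phi\,\cT_{\le j}^{-1}\in\Lambda'_{\le j}$.

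By (\ref{eq:ind}) there is $y\in\Lambda_j$ with $\pi_1(y)\notin\pi_1(G)$. We have $g_i'\cT y=s^j\theta_i$ with $\theta_i\in R$. Replacing $y$ by $y-x(\phi y)$ preserves $\pi_1(y)$ and the $\theta_i$, and gives $u\cT y=0$. For real $c$, the two modules spanned by
\[
g_1,\ldots,g_a,\ x+cy\qquad\text{and}\qquad g_i'-c\theta_iu\quad(1\le i\le b)
\]
are then orthogonal with respect to $\cT$. For small $c\ne0$, the dimensions of the images of the second module in $Z'/Z'_j$ and in $Z'/Z'_{j+1}$ do not drop. The image of the first under $\pi_1$ strictly contains $\pi_1(G)$. This contradicts maximality.
\end{proof}

\begin{proposition}\label{p:plain}
Let $P\in R^{p\times p}$ and $Q\in R^{q\times q}$ be nonsingular, let $F\in R^{p\times q}$, and put
\[
\cT=\begin{bmatrix}F&P\\Q&0\end{bmatrix}.
\]
Let $\pi$ take the first $q$ entries of a column at $s=0$, and let $\pi'$ take the first $p$ entries of a row at $s=0$. Let $r$ be the least $k$ for which
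\begin{equation}\label{eq:UV}
F+PX+YQ=UV,\qquad U\in R^{p\times k},\quad V\in R^{k\times q},
\end{equation}
has a solution $X,Y,U,V$ over $R$. Then the following hold.
\begin{enumerate}
\item $r=\max_{j\ge1}\,(d_j+d_j'-\nu_j)$.
\item The number $r$ is unchanged when real data are regarded as complex. It is doubled when each quaternion is replaced by its usual $2\times2$ complex matrix.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Proof of Item 1.} Equation (\ref{eq:UV}) says that
\[
\begin{bmatrix}I&Y&U\end{bmatrix}\diag(\cT,-I_k)\begin{bmatrix}I\\X\\V\end{bmatrix}=0 .
\]
A submodule on which $\pi$ is onto contains the columns of a matrix with invertible top block, and this block can be normalized to $I$. The same holds for rows. Thus (\ref{eq:UV}) is solvable exactly when the submodules of Lemma \ref{l:pair} exist for $\diag(\cT,-I_k)$. For $j\ge1$, the added block leaves $d_j$ and $d'_j$ unchanged and increases $\nu_j$ by $k$. Finally, $d_j+d_j'-\nu_j=0$ for large $j$, so the maximum is nonnegative.

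\textit{Proof of Item 2.} Write $\cT=S_1\diag(s^{e_i})S_2$ with $S_1,S_2$ invertible over $R$. Then $\dim Z_j$ is the rank of the submatrix of $S_2(0)^{-1}$ formed by the first $q$ rows and the columns with $e_i\ge j$. Likewise $\dim Z'_j$ is the rank of a submatrix of $S_1(0)^{-1}$. Complexification preserves this factorization and these ranks. The complex representation of quaternions repeats each $e_i$ twice and doubles all sizes and ranks. Now use Item 1.
\end{proof}

For a complex pencil these numbers are easy to compute. Let $\cT=K_0+sK_1$. Let $\cH_j$ be the $j\times j$ block Hankel matrix whose block $(a,b)$, for $0\le a,b<j$, is $K_0$ if $a+b=j-1$, is $K_1$ if $a+b=j-2$, and is zero otherwise. Thus
\begin{equation}\label{eq:hankel}
\cH_1=K_0,\qquad \cH_2=\begin{bmatrix}K_1&K_0\\K_0&0\end{bmatrix},\qquad
\cH_3=\begin{bmatrix}0&K_1&K_0\\K_1&K_0&0\\K_0&0&0\end{bmatrix},
\end{equation}
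and $\cH_0$ is empty. The kernel of $\cH_j$ consists of the coefficient vectors of the solutions of $\cT z\equiv0\bmod s^j$. Its dimension is $\sum_i\min\{e_i,j\}$. With $E_q=[\,I_q\ \ 0\,]$ of the appropriate width, we get
\begin{equation}\label{eq:ranks}
\nu_j=\rank\cH_j-\rank\cH_{j-1},\qquad
d_j=q+\rank\cH_j-\rank\begin{bmatrix}\cH_j\\E_q\end{bmatrix}.
\end{equation}
The formula for $d'_j$ is the transposed one.

\begin{remark}\label{r:muS}
In particular, $\muS$ is computable by rank tests. Take
\[
K_0=\begin{bmatrix}\cC&\lambda I-\cA\\I-\lambda\cB&0\end{bmatrix},\qquad
K_1=\begin{bmatrix}0&I\\-\cB&0\end{bmatrix}.
\]
By (\ref{eq:pres}), Proposition \ref{p:plain} and (\ref{eq:ranks}), $r_\lambda$ is the maximum over $1\le j\le m+n+1$ of
\[
m+n+\rank\cH_j+\rank\cH_{j-1}-\rank\begin{bmatrix}\cH_j\\E_n\end{bmatrix}-\rank\begin{bmatrix}\cH_j&E_m^{\TT}\end{bmatrix}.
\]
Only eigenvalues $\lambda$ of $\cA$ can give $r_\lambda\neq0$.
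\end{remark}

\subsection{Representation by a Symmetrized Product}

Now let $\bD$ be $\bR$ or $\bC$. Let $R$ carry an involution $*$ which acts on coefficients as the identity or as conjugation, and which satisfies $s^*=\pm s$. On matrices, $*$ includes transposition. Fix $\eps=\pm1$, assume that $\cT^*=\eps\cT$, and write $\langle x,y\rangle=x^*\cT y$.

The form (\ref{eq:split}) can now be reached by a congruence. To see this, factor out the largest power of $s$, and bring the constant term to the form $\diag(\text{invertible},0)$ by a constant congruence. Then pass to the Schur complement and repeat. Fix such a splitting.

Let $w_j$ be the Witt index of $\cT_{<j}$ over the field $\bD((s))$, that is, the largest dimension of a subspace on which the form vanishes identically. Such subspaces, and such submodules, are called isotropic. By Witt's theorems \cite[Chapter 7]{sch}, all maximal isotropic subspaces have the same dimension, and adding a hyperbolic plane raises this dimension by one.

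\begin{lemma}\label{l:iso}
There exists an isotropic submodule $G\subset R^\ell$ with $\pi(G)=Z$ if and only if $d_j\le w_j$ for all $j\ge1$.
\end{lemma}

\begin{proof}
\textit{Necessity.} As in Lemma \ref{l:pair}, we obtain a $\nu_j\times d_j$ matrix $X$, with columns independent modulo $s$, such that $\Gamma=X^*\cT_{<j}X$ is divisible by $s^l$ for some $l\ge j$. Choose $Y$ over $R$ with $X^*Y=I$, and put $X_1=X-\frac12\cT_{<j}^{-1}Y\Gamma$. Then
\[
X_1\equiv X\bmod s^{l-j+1},\qquad
X_1^*\cT_{<j}X_1=\tfrac14\Gamma Y^*\cT_{<j}^{-1}Y\Gamma\equiv0\bmod s^{l+1}.
\]
The iteration of this step converges $s$-adically to $d_j$ independent columns that span an isotropic subspace. Hence $d_j\le w_j$.

\textit{Sufficiency.} We show by induction on $j$ that some isotropic $G\subset\Lambda_{<j}$ satisfies $\pi(G)+Z_j=Z$. The case $j=0$ is trivial. Assume the claim for $j$, and let $\pi_1$ be $\pi$ modulo $Z_{j+1}$. Among the isotropic $G\subset\Lambda_{\le j}$ with $\pi(G)+Z_j=Z$, choose one that maximizes $\dim\pi_1(G)$. We may enlarge $G$ to the intersection of $\Lambda_{\le j}$ with a maximal isotropic subspace for $\cT_{\le j}$. Then $G$ is a direct summand of rank $w_{j+1}$.

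Suppose that $\dim\pi_1(G)<d_{j+1}$. Since $d_{j+1}\le w_{j+1}$, the module $G$ has a basis $g_1,\ldots,g_a,x$ with $\pi_1(x)=0$. Choose $y\in\Lambda_j$ with $\pi_1(y)\notin\pi_1(G)$. Choose $u\in s^j\cT_{\le j}^{-1}\Lambda_{\le j}$ with $\langle g_i,u\rangle=0$ for all $i$ and $\langle x,u\rangle=s^j$.

All inner products among $g_1,\ldots,g_a,x,y,u$ are divisible by $s^j$. On their span, $b=s^{-j}\langle\cdot,\cdot\rangle$ is therefore an $R$-valued form. It satisfies $b(z_2,z_1)=\eta\,b(z_1,z_2)^*$ with $\eta=\eps(s^*/s)^j=\pm1$. Replace $u$ by $u-\frac12x\,b(u,u)^*$, and then replace $y$ by $y-\eta x\,b(u,y)$. This does not change $\pi_1(y)$, and we now have
\[
b(x,u)=1,\qquad b(g_i,u)=b(u,u)=b(u,y)=0 .
\]
The span of $g_1,\ldots,g_a,u$ is isotropic, and its image under $\pi_1$ contains $\pi_1(G)$. By maximality, $\pi_1(u)\in\pi_1(G)$.

For real $c$, consider the vectors
\[
g_i(c)=g_i-c\,u\,b(y,g_i),\qquad x(c)=x+cy-\tfrac12\,u\,b(x+cy,x+cy).
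\]
The displayed relations give $b(g_i(c),g_l(c))=0$, $b(x(c),g_i(c))=0$ and $b(x(c),x(c))=0$. The vectors $\pi_1(g_i(c))$ lie in $\pi_1(G)$, and they span it when $c$ is small. Moreover, $\pi_1(x(c))\equiv c\,\pi_1(y)$ modulo $\pi_1(G)$. For small $c\ne0$ we thus obtain an isotropic submodule whose image strictly contains $\pi_1(G)$. This contradiction shows that $\pi(G)+Z_{j+1}=Z$, which completes the induction.
\end{proof}

\begin{proposition}\label{p:herm}
Let $F=\eps F^*\in R^{p\times p}$, let $P\in R^{p\times p}$ be nonsingular, and put
\[
\cT=\begin{bmatrix}F&P\\\eps P^*&0\end{bmatrix}.
\]
Let $\pi$ take the first $p$ entries of a column at $s=0$. Then the least $k$ for which
\begin{equation}\label{eq:UVs}
F+PX+YP^*=UV^*+\eps VU^*,\qquad U,V\in R^{p\times k},
\end{equation}
has a solution $X,Y,U,V$ over $R$ is $\max_{j\ge1}\,(d_j-w_j)$.
\end{proposition}

\begin{proof}
By averaging (\ref{eq:UVs}) with $\eps$ times its adjoint, we may require $Y=\eps X^*$. The equation then says that the columns of $[\,I\ \ X^*\ \ U\ \ V\,]^*$ span an isotropic submodule for
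\[
\diag\left(\cT,\ -\begin{bmatrix}0&I_k\\\eps I_k&0\end{bmatrix}\right).
\]
As before, such a matrix exists exactly when some isotropic submodule is mapped onto $\bD^p$ by $\pi$. For $j\ge1$, the added block leaves $d_j$ unchanged and increases $w_j$ by $k$. The result follows from Lemma \ref{l:iso}. The maximum is nonnegative, because $d_j=w_j=p$ for large $j$.
\end{proof}

\section{Equation $X=AX^{\TT}B+C$}\label{s:T}

\subsection{An Associated Pencil}

This subsection applies to $f(X)=X^\star$ for both $\star=\TT$ and $\star=\HH$. Here $A,B,C\in\bC^{m\times n}$, and we define
\begin{equation}\label{eq:Omega}
\Omega=\begin{bmatrix}CA^\star&I_m\\-BA^\star&0\end{bmatrix}.
\end{equation}
Let $\lambda=\lambda'$. Then $R=\bC[[t-\lambda]]$ has an involution which acts on scalars as $\star$ does and satisfies $t^*=1/t$. Write $R=\bC[[s]]$ with $s^*=\pm s$. Let a sign $\eps$ and a unit $\kappa\in R$ satisfy $\kappa=\eps t\kappa^*$. Explicit choices are given below. Put
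\begin{equation}\label{eq:pencil}
\cT=\kappa\Omega+\eps\kappa^*\Omega^\star=\begin{bmatrix}F&P\\\eps P^*&0\end{bmatrix},
\end{equation}
where $F=\kappa CA^\star+\eps\kappa^*AC^\star$ and $P=\eps\kappa^*(tI-\cA)$.

\begin{lemma}\label{l:star}
For the matrix (\ref{eq:pencil}), with $\pi$ as in Proposition \ref{p:herm},
\[
r_\lambda=\max_{j\ge1}\,(2d_j-\nu_j),\qquad h_\lambda=\max_{j\ge1}\,(d_j-w_j).
\]
\end{lemma}

\begin{proof}
Up to a unit, $P^*$ equals $I-tBA^\star$. We have
\[
(I-t\cB)A^\star=A^\star(I-tBA^\star),\qquad (I-tBA^\star)B=B(I-t\cB).
\]
Hence $v\mapsto vA^\star$ induces an isomorphism of $N_\lambda$ onto $R^{1\times m}/R^{1\times m}P^*$, with inverse $v\mapsto tvB$. It follows that $\Psi(D)=\kappa DA^\star$ induces an isomorphism
\[
\Psi:\ \cV_\lambda\longrightarrow R^{m\times m}\big/\left(PR^{m\times m}+R^{m\times m}P^*\right)
\]
which preserves the least number of simple tensors. The involution $*$ acts on the target. For a constant matrix $D$, we have in the target
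\[
\Psi(LD)=\kappa AD^\star BA^\star=\kappa t^{-1}AD^\star=\eps\kappa^*AD^\star=\eps\Psi(D)^*.
\]
Constant matrices represent all of $\cV_\lambda$. Therefore $\Psi(\delta+L\delta)=\Psi(\delta)+\eps\Psi(\delta)^*$ for all $\delta\in\cV_\lambda$, and $\Psi(\tau_\lambda)$ is the class of $F$.

Thus $r_\lambda$ is the least $k$ in (\ref{eq:UV}) with $Q=\eps P^*$, and $h_\lambda$ is the least $k$ in (\ref{eq:UVs}). Since $\cT^*=\eps\cT$, we have $d_j'=d_j$. Now apply Propositions \ref{p:plain} and \ref{p:herm}.
\end{proof}

\subsection{Minimal Residual Rank}

\begin{theorem}\label{th:T}
Let $A,B,C\in\bC^{m\times n}$. Then, with $X$ and $W$ ranging over $\bC^{m\times n}$,
\[
\min_X\rank\left(X-AX^{\TT}B-C\right)=\left\lceil\frac12\min_W\rank\left(W-AB^{\TT}WA^{\TT}B-AC^{\TT}B-C\right)\right\rceil.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{l:local}, it suffices to show that $h_\lambda=\lceil r_\lambda/2\rceil$ for $\lambda=\pm1$. Take
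\begin{equation}\label{eq:param}
t=\lambda\,\frac{1+s}{1-s},\qquad s^*=-s,\qquad \eps=\lambda,\qquad \kappa=1+s .
\end{equation}
After multiplication by $s$ if $\eps=-1$, the matrix $\cT_{<j}$ is fixed by $*$, and it can be diagonalized by a congruence over $\bC((s))$. Each diagonal entry is a nonzero even series $s^{2e}a$, where $a$ is an even unit. It equals $g^*g$ for $g=(\ii s)^ea^{1/2}$. So all nonsingular forms of this kind with the same dimension are congruent, and consequently $w_j=\lfloor\nu_j/2\rfloor$. Lemma \ref{l:star} gives
\[
h_\lambda=\max_j\left(d_j-\lfloor\nu_j/2\rfloor\right)=\max_j\left\lceil(2d_j-\nu_j)/2\right\rceil=\lceil r_\lambda/2\rceil .\qedhere
\]
\end{proof}

\begin{example}\label{e:1}
Let $A=B=C=I_2$. Every $W$ has residual $-2I_2$ in (\ref{eq:aux}). So $\muS=2$, and every matrix produced by (\ref{eq:rec}) has a residual of rank two. On the other hand,
\[
X=\begin{bmatrix}0&\ii\\0&0\end{bmatrix}\quad\text{gives}\quad X-X^{\TT}-I_2=\begin{bmatrix}-1&\ii\\-\ii&-1\end{bmatrix},
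\]
which has rank one. No real $X$ achieves this. The real problem is solved in Theorem \ref{th:R}.
\end{example}

\section{Equation $X=A\overline{X}B+C$}\label{s:C}

For the conjugate equation, the local problems are real at positive eigenvalues of $A\overline A$ and quaternionic at negative ones. The answer is the same in both cases.

\begin{theorem}\label{th:C}
Let $A\in\bC^{m\times m}$, $B\in\bC^{n\times n}$ and $C\in\bC^{m\times n}$. Then, with $X$ and $W$ ranging over $\bC^{m\times n}$,
\[
\min_X\rank\left(X-A\overline XB-C\right)=\left\lceil\frac12\min_W\rank\left(W-A\overline AW\overline BB-A\overline CB-C\right)\right\rceil.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{l:local}, it suffices to show that $h_\lambda\le\lceil r_\lambda/2\rceil$ for real $\lambda\ne0$. Let $\eps$ be the sign of $\lambda$, let $s=t-\lambda$, and put $g=(\eps t)^{1/2}\in\bR[[s]]$. Define maps on $M_\lambda$ and $N_\lambda$ by
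\[
\alpha(u)=g^{-1}\cdot(A\overline u),\qquad \beta(v)=g\cdot(\overline vB),
\]
where the dots denote the module actions. These maps are antilinear and commute with $s$. They satisfy $\alpha^2=\eps I$, $\beta^2=\eps I$ and $L(u\otimes v)=\alpha(u)\otimes\beta(v)$.

Choose bases in which $\alpha(u)=J_1\overline u$ and $\beta(v)=\overline vJ_2^{-1}$. If $\eps=1$, we use bases of fixed vectors, and $J_1,J_2$ are identity matrices. If $\eps=-1$, we use bases made of pairs $e,\alpha(e)$ and $e,\beta(e)$, and $J_1,J_2$ are direct sums of copies of $\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$.

Let $S_1$ and $S_2$ be the nilpotent matrices by which $s$ acts. Then $\cV_\lambda$ is a space of complex matrices modulo those of the form $S_1X-XS_2$, and $L$ is induced by $X\mapsto X^\#=J_1\overline XJ_2^{-1}$. The class $\tau_\lambda=[C]_\lambda+L[C]_\lambda$ has a representative $F=F^\#$. We also have $S_i=J_i\overline{S_i}J_i^{-1}$. These identities say that $F,S_1,S_2$ are real if $\eps=1$, and that they are complex representations of quaternion matrices if $\eps=-1$.

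Over each of the three division rings, the number
\begin{equation}\label{eq:syl}
\min_X\rank\left(F+S_1X-XS_2\right)
\end{equation}
is the number $r$ of Proposition \ref{p:plain} for $P=sI-S_1$ and $Q=sI-S_2$. Indeed, the map $\sum X_is^i\mapsto\sum S_1^iX_i$ identifies power series matrices modulo all $PX+YQ$ with constant matrices modulo all $S_1X-XS_2$. It sends the class of $UV$ to the class of $(\sum S_1^iU_i)(\sum V_lS_2^l)$, where $U_i$ and $V_l$ are the coefficients of $U$ and $V$.

By Item 2 of Proposition \ref{p:plain}, the complex minimum (\ref{eq:syl}) is therefore attained at some $X=X^\#$. Thus $\tau_\lambda$ has a representative $F_1=F_1^\#$ of complex rank $r_\lambda$.

If $\eps=1$, then $F_1$ is a sum of $r_\lambda$ real matrices of rank one. Any two of them can be combined, since
\[
a_1b_1+a_2b_2=uv+(uv)^\#\quad\text{for}\quad u=\tfrac12(a_1+\ii a_2),\quad v=b_1-\ii b_2 .
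\]
If $\eps=-1$, then $F_1$ represents a sum of $r_\lambda/2$ quaternion matrices of rank one. Each of them has a complex representation of the form
\[
\begin{bmatrix}u&J_1\overline u\end{bmatrix}\begin{bmatrix}v\\\overline vJ_2^{-1}\end{bmatrix}=uv+(uv)^\# .
\]
In both cases $F_1=D+D^\#$ with $\rank D\le\lceil r_\lambda/2\rceil$, as required.
\end{proof}

\begin{remark}
The solvability theorem of \cite{zld} also covers equations with several terms $A_if(X)B_i$, but Theorem \ref{th:C} does not. Take
\begin{align*}
L(X)={}&\diag(1,-1,0)\,\overline X\,\diag(1,1,-1)\\&+\diag(0,0,1)\,\overline X\,\diag(1,-1,1),
\end{align*}
and let all entries of $C\in\bC^{3\times3}$ be one. Then $L^2=I$ and $\det(C+L(C))=8$. Every residual of the auxiliary equation has rank three, while $X=0$ has a residual of rank one in the original equation.
\end{remark}

\section{Equation $X=AX^{\HH}B+C$}\label{s:H}

\subsection{Minimal Residual Rank}

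Let $\Omega$ be the matrix (\ref{eq:Omega}) with $\star=\HH$. For $|\lambda|=1$, choose $\omega$ with $\omega^2=\lambda$, and form the Hermitian matrices
\[
K_0=\omega\Omega+\overline\omega\,\Omega^{\HH},\qquad K_1=\ii\left(\omega\Omega-\overline\omega\,\Omega^{\HH}\right).
\]
Let $\cH_j$ be their block Hankel matrices (\ref{eq:hankel}), and define
\begin{equation}\label{eq:kj}
k_j(\lambda)=h(\cH_j)+h(\cH_{j-1})+m-\rank\begin{bmatrix}\cH_j\\E_m\end{bmatrix}.
\end{equation}
This number does not depend on the sign of $\omega$.

\begin{theorem}\label{th:H}
Let $A,B,C\in\bC^{m\times n}$, and let $\muS$ be the least residual rank of the Stein equation $W=AB^{\HH}WA^{\HH}B+AC^{\HH}B+C$. Then
\[
\min_{X\in\bC^{m\times n}}\rank\left(X-AX^{\HH}B-C\right)
\]
is the largest of $\lceil\muS/2\rceil$ and the numbers $k_j(\lambda)$, where $1\le j\le2m$ and $\lambda$ ranges over the eigenvalues of $AB^{\HH}$ of modulus one.
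\end{theorem}

\begin{proof}
By Lemma \ref{l:local}, we have to compute $h_\lambda$ for $|\lambda|=1$. It is zero unless $\lambda$ is an eigenvalue of $AB^{\HH}$. Take
\[
t=\lambda\,\frac{1+\ii s}{1-\ii s},\qquad s^*=s,\qquad\eps=1,\qquad\kappa=\omega(1+\ii s).
\]
Then (\ref{eq:pencil}) is $\cT=K_0+sK_1$. Each $\Delta_i$ in the splitting (\ref{eq:split}) is Hermitian and invertible over $R$. It can be diagonalized by taking Schur complements, and a real series with positive constant term is the square of a real series. Hence $\cT$ is congruent over $R$ to
\[
\diag\left(\xi_1s^{e_1},\ldots,\xi_{2m}s^{e_{2m}}\right),\qquad\xi_i=\pm1 .
\]
The $\xi_i$ with $e_i>0$ form the usual sign characteristic of the pencil at $s=0$; see \cite{glr}.

Let $\sigma_{\rm even}$ and $\sigma_{\rm odd}$ be the sums of the $\xi_i$ over the even and the odd exponents $e_i<j$, respectively. Over $\bC((s))$, two entries with exponents of equal parity and with opposite signs form a hyperbolic plane. After removing these planes from $\cT_{<j}$, we are left with
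\[
\diag\left(\pm I_{|\sigma_{\rm even}|},\ \pm sI_{|\sigma_{\rm odd}|}\right).
\]
This form has no nonzero isotropic vector, because $x^*x$ is a nonzero series of even order for every $x\ne0$. Therefore
\[
w_j=\tfrac12\left(\nu_j-|\sigma_{\rm even}|-|\sigma_{\rm odd}|\right).
\]

The matrix $\cH_j$ represents the Hermitian form on $(R/s^jR)^{2m}$ given by the coefficient of $s^{j-1}$ in $x^*\cT y$. Its signature can thus be computed from the diagonal form of $\cT$. An entry $\xi s^e$ with $e<j$ contributes an antidiagonal matrix of order $j-e$, whose signature is $\xi$ if $j-e$ is odd and is zero otherwise. Entries with $e\ge j$ contribute nothing. Hence $\sigma(\cH_j)$ and $\sigma(\cH_{j-1})$ are $\sigma_{\rm even}$ and $\sigma_{\rm odd}$ in some order. With (\ref{eq:ranks}) we obtain
\begin{align*}
d_j-w_j&=m-\rank\begin{bmatrix}\cH_j\\E_m\end{bmatrix}+\frac{\rank\cH_j+|\sigma(\cH_j)|}2+\frac{\rank\cH_{j-1}+|\sigma(\cH_{j-1})|}2\\
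&=k_j(\lambda).
\end{align*}
Since $\det\cT$ has degree at most $2m$, all $e_i$ are at most $2m$, and $d_j-w_j=0$ for $j>2m$. The theorem now follows from Lemmas \ref{l:local} and \ref{l:star}.
\end{proof}

\begin{corollary}
Let $f(X)=X^{\HH}$. If $AB^{\HH}$ has no eigenvalue of modulus one, then $\mu_f=\lceil\muS/2\rceil$. Without this assumption, every pair of nonnegative integers $(\mu_f,\muS)$ allowed by (\ref{eq:bounds}) occurs.
\end{corollary}

\begin{proof}
The first claim is immediate. For the second, take $A=B=I$. Then $\muS=\rank(C+C^{\HH})$. By (\ref{eq:classes}) and \cite{gws}, $\mu_f=h(C+C^{\HH})$. The inertia of $C+C^{\HH}$ can be prescribed freely.
\end{proof}

When $A=B=I$, the term $k_1(1)=h(C+C^{\HH})$ already gives the answer. The next example shows that the higher terms cannot be omitted in general.

\begin{example}
Let
\[
A=I_3,\qquad B=\begin{bmatrix}1&0&0\\0&1&0\\0&1&1\end{bmatrix},\qquad C=\diag(1,0,\ii).
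\]
The only eigenvalue of $AB^{\HH}$ is $1$. For $\omega=1$, the pencil $\cT$ is congruent to $\diag(1,1,-1,-s,-s^2,s^3)$. For $j=1,2,3,4$ one finds
\[
\nu_j=3,4,5,6,\qquad d_j=2,3,3,3,\qquad w_j=1,1,2,3 .
\]
Thus $\muS=2$, $k_1(1)=1$ and $k_2(1)=2$, so that $\mu_f=2$.

The lower bound can be checked directly. The entries of $D=C+X^{\HH}B-X$ satisfy
\[
\operatorname{Re}D_{11}=1,\qquad D_{31}=-\overline{D_{13}},\qquad D_{33}=\ii+2\ii\operatorname{Im}\left(D_{32}+\overline{D_{23}}\right).
\]
If $\rank D\le1$, then $D_{11}D_{33}=-|D_{13}|^2$ is real, which forces $D_{33}=D_{13}=D_{31}=0$. Since $D_{11}\neq0$, it follows that $D_{23}=D_{32}=0$. This contradicts the third relation.
\end{example}

\subsection{Relationship with the Real Equation $X=AX^{\TT}B+C$}

Example \ref{e:1} shows that Theorem \ref{th:T} fails for real unknowns. The real problem is governed by Theorem \ref{th:H} instead. The usual passage to the real part of $X$ does not prove this, since taking real parts can double the rank.

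\begin{theorem}\label{th:R}
Let $A,B,C\in\bR^{m\times n}$. Then
\[
\min_{X\in\bR^{m\times n}}\rank\left(X-AX^{\TT}B-C\right)=\min_{X\in\bC^{m\times n}}\rank\left(X-AX^{\HH}B-C\right).
\]
\end{theorem}

\begin{proof}
The inequality $\ge$ is clear. Let $f(X)=X^{\HH}$, and let $k=\mu_f$ be the right hand side. Entrywise conjugation acts on $\cV$. It commutes with $L$, fixes $\tau$, and maps $\cV_\lambda$ onto $\cV_{\overline\lambda}$. We construct $\delta$ with $\delta+L\delta=\tau$ such that
\begin{equation}\label{eq:real}
\delta_\lambda=\sum_{i=1}^ku_{i,\lambda}\otimes v_{i,\lambda},\qquad
u_{i,\overline\lambda}=\overline{u_{i,\lambda}},\quad v_{i,\overline\lambda}=\overline{v_{i,\lambda}} .
\end{equation}

\textit{Nonreal $\lambda$.} The upper half plane is stable under $\lambda\mapsto\lambda'$. There we keep the components of a complex minimizer in (\ref{eq:classes}). In the lower half plane we use their conjugates.

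\textit{Real $\lambda\ne\pm1$.} The data in (\ref{eq:pres}) are real. By Item 2 of Proposition \ref{p:plain}, $\tau_\lambda$ is a sum of $r_\lambda\le2k$ tensor products of real vectors. We split this sum in two as in Lemma \ref{l:local}. The map $L$ takes products of real vectors to products of real vectors, so (\ref{eq:real}) holds at both $\lambda$ and $1/\lambda$.

\textit{The case $\lambda=\pm1$.} Use the choices (\ref{eq:param}), where the involution now also conjugates coefficients. The matrix $\cT$ has entries in $\bR[[s]]$, and we take a splitting (\ref{eq:split}) over this ring. The numbers $d_j$ are the same over $\bR$ and over $\bC$.

We claim that the same is true of the $w_j$. After multiplication by $s$ if $\eps=-1$, the matrix $\cT_{<j}$ can be diagonalized over $\bR((s))$. The diagonal entries are nonzero even real series, and each of them has the form $\pm g^*g$ with $g\in\bR((s))$. So the form is congruent over $\bR((s))$ to some $\diag(I_a,-I_b)$. For every nonzero column $x$ over $\bC((s))$, the lowest coefficient of $x^*x$ is, up to sign, a nonzero sum of squared moduli. Hence the Witt index is $\min\{a,b\}$ over both fields, which proves the claim.

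By Proposition \ref{p:herm} and Lemma \ref{l:star}, equation (\ref{eq:UVs}) therefore has a solution over $\bR[[s]]$ in which $U$ and $V$ have $h_\lambda\le k$ columns. Take $\delta_\lambda=\Psi^{-1}(UV^*)$. This is the class of $\kappa^{-1}tUV^*B$, so it is a sum of at most $k$ tensor products of real vectors.

By (\ref{eq:real}), the matrix
\[
D=\sum_{i=1}^k\Big(\sum_\lambda u_{i,\lambda}\Big)\Big(\sum_\lambda v_{i,\lambda}\Big)
\]
is real, has rank at most $k$, and represents $\delta$. The equation $X=AX^{\HH}B+C-D$ therefore has a complex solution. Its real part solves $X=AX^{\TT}B+C-D$, and so has a residual of rank at most $k$ in the original real equation.
\end{proof}

\section{Conclusion}\label{s:end}

We have determined the least residual rank of $X=Af(X)B+C$ for arbitrary complex coefficients and the three choices of $f$. For transposition and for conjugation, it is half of the least residual rank of the auxiliary Stein equation, rounded up. For conjugate transposition, the unimodular eigenvalues of $AB^{\HH}$ impose further lower bounds, expressed by the inertia of block Hankel matrices, and the largest of all these bounds is attained. The same formula holds for the transposed equation with real coefficients and real unknown. Together with Remark \ref{r:muS}, these results give the least rank in every case from finitely many ranks and inertias at the eigenvalues of $\cA$.

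\end{document}
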